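# Reversing the Jensen–Shannon Bound on Mutual Information: A Logarithmic Guarantee for Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dorent, Golland and Wells recently turned the Jensen–Shannon divergence (JSD) between a joint distribution and the product of its marginals into a lower bound $J$ on the Mutual Information (MI) $I$. Their inequality is optimal, but it does not say how much of the MI is missed, and their experiments show a bias that grows with the dimension. In this work, we prove a converse. For every jointly log-concave pair of total dimension $d$ with $I\ge1$, we show that $J\ge I/(220+48\log d)$. On this class, no lower bound on MI can therefore improve on theirs by more than a logarithmic factor. Existing concentration inequalities yield only $J\gtrsim\min(I,I^2/d)$. The proof rests on a dimension-free inequality: doubling the variance of Gaussian noise added to one variable destroys at most a constant multiple of $J$ nats. We also determine the worst-case additive gap at high MI, and we show that $J\ge I/4$ for all Gaussian pairs, with the constant $1/4$ optimal. Finally, an example with log-concave marginals shows that, without joint log-concavity, $I$ can be exponential in $J$.

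## 1 Introduction

Many representation learning methods aim to control the Mutual Information (MI) between random vectors $U\in\mathbb R^n$ and $V\in\mathbb R^m$. Write $p=p_{UV}$ for their joint density and $q=p_U\otimes p_V$ for the product of the marginals. MI is the Kullback–Leibler divergence (KLD)
$$I=\mathrm I[U;V]\doteq \mathrm D_{\rm KL}[p\,\|\,q].$$
In practice it is often replaced by $\mathrm I_{\rm JS}[U;V]\doteq \mathrm D_{\rm JS}[p\,\|\,q]$, which can be optimized with a binary discriminator [2]. Dorent, Golland and Wells [1] justified this substitution by proving
$$J\doteq\Xi\big(\mathrm I_{\rm JS}[U;V]\big)\le I,\tag{1}$$
where the increasing function $\Xi$ is defined by
$$\Xi^{-1}(y)=\log2-\ell(e^{-y}),\qquad \ell(\nu)\doteq\tfrac12\big[(1+\nu)\log(1+\nu)-\nu\log\nu\big].$$

Equality is attained in (1), so $\Xi$ cannot be increased. On a given distribution, however, $J$ may be much smaller than $I$. In the Gaussian experiments of [1] at $I=10$, the bias rises from 2.62 to 6.06 nats as the dimension of each variable goes from 5 to 100. No general inequality between divergences limits this loss: two slightly shifted uniform densities have a small JSD and an infinite KLD.

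In this work, we show that the loss is limited when $p$ is log-concave and $q$ is the product of its own marginals. Let $d=n+m$ and $\log^+=\max(\log,0)$. Our main result is
$$\frac{I}{220+32\log^+\!\big(d^{3/2}/I\big)}\;\le\;J\;\le\;I.\tag{2}$$
It requires no smoothness, strong convexity or bound on the density ratio, and so covers, for instance, the uniform distribution on any convex body. Both $I$ and $J$ are unchanged by separate invertible transformations of $U$ and $V$, so (2) extends to all such reparameterizations.

Furthermore, with $k=\min(n,m)$, we prove the additive bound
$$I-J\le k\log(1+J/k)+5k,\tag{3}$$
in which the coefficient of the logarithm is optimal.

Section 2 discusses earlier work, and Section 3 recalls the transport inequality that we use. Section 4 presents the converse bounds, Section 5 studies their tightness, and Section 6 concludes. All proofs are in the appendices.

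## 2 Related work

**Inequalities between divergences:** The bound (1) comes from the joint range of two $f$-divergences [3]. Related comparisons link the JSD to the Bayes error [4] and to the Chernoff information [5]. Upper bounds on the KLD by a bounded divergence need further assumptions, usually on the size of $p/q$ [6, 7]. This ratio is unbounded even for correlated Gaussians.

**Reverse inequalities under log-concavity:** Meckes and Meckes [8] and Marsiglietti and Pandey [9] compare statistical distances between isotropic log-concave and convex measures. Their KLD bounds use a Gaussian reference and lose polynomial factors in the dimension.

The strongest earlier tool that we know for our problem is the concentration of information of Bobkov and Madiman [10], made sharp by Fradelizi, Madiman and Wang [11]. It controls the fluctuations of a log-density at scale $\sqrt d$. Applying it to $p$, $p_U$ and $p_V$ gives $J\gtrsim\min(I,I^2/d)$. At $I=\sqrt d$, this is only $J\gtrsim1$, whereas (2) gives $J\gtrsim\sqrt d/\log d$.

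**Transport and smoothing:** Triangular maps go back to Knothe [12], and Talagrand [13] used them to bound transport costs by the KLD. The version with a Bregman cost is due to Bobkov and Ledoux [14]. The remainder term below appears, for the Brenier map, in Cordero-Erausquin [15], and related dimensional improvements appear in [16]. We also use de Bruijn's identity, the co-coercivity of smooth convex functions [17], and a gradient estimate of Eldan and Klartag [18]. Our new step is Proposition 4.2, which combines the triangular structure with the fact that a marginal score is a conditional expectation.

## 3 Triangular transport of log-concave densities

We write $\mathrm H$ for differential entropy. Log-concavity is preserved by marginals and convolutions [19]. A log-concave density decays exponentially and has finite entropy, so a log-concave pair has finite MI.

We call a density $e^{-W}$ *regular* if $W$ is convex and $C^2$ with bounded Hessian. We call it *admissible* if $W$ is convex and $C^1$ with $|\nabla W(z)|\le C(1+|z|)$ for some $C$. Regular densities are admissible. The Bregman divergence of $W$ is
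$$B_W(z',z)\doteq W(z')-W(z)-\nabla W(z)\cdot(z'-z)\ge0.$$

The Knothe map $T$ from $p$ to a density $\rho$ matches successive conditional distribution functions. Its component $T_j$ depends only on $z_1,\dots,z_j$, and $\lambda_j\doteq\partial_jT_j>0$.

**Lemma 3.1** (cf. [13–15]). *Let $p=e^{-W}$ be regular and $\rho$ admissible on $\mathbb R^d$. Let $Z\sim p$ and $Z'=T(Z)\sim\rho$. Then, for every $k\le d$,*
$$\mathrm H[Z'_1,\dots,Z'_k]-\mathrm H[Z_1,\dots,Z_k]=\sum_{j\le k}\mathbb E\log\lambda_j(Z),\tag{4}$$
*and*
$$\mathrm D_{\rm KL}[\rho\,\|\,p]\ge\mathbb E\,B_W(Z',Z)+\sum_{j\le d}\mathbb E\big[\lambda_j(Z)-1-\log\lambda_j(Z)\big].\tag{5}$$

## 4 The Jensen–Shannon bound recovers Mutual Information up to a logarithmic factor

### 4.1 From discriminator cross-entropy to overlap

The cross-entropy of the optimal discriminator between $p$ and $q$ is
$$\mathcal L^*\doteq\frac12\int\Big[p\log\Big(1+\frac qp\Big)+q\log\Big(1+\frac pq\Big)\Big]=\log2-\mathrm I_{\rm JS}[U;V]=\ell(e^{-J}).\tag{6}$$
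We compare it with the Rényi divergence of order $1/2$ and with the overlap,
$$R\doteq-2\log\int\sqrt{pq},\qquad\omega\doteq\int\min(p,q).$$

**Lemma 4.1.** *Every pair with a density and finite MI satisfies*

(a) $R\le2J$;

(b) $\omega\log2\le\mathcal L^*\le(1+J/2)e^{-J}$;

(c) $\omega\ge e^{-J}/3$.

The quantity $R$ is useful because the normalized geometric mean $\rho=e^{R/2}\sqrt{pq}$ satisfies
$$\mathrm D_{\rm KL}[\rho\,\|\,p]+\mathrm D_{\rm KL}[\rho\,\|\,q]=R.\tag{7}$$

### 4.2 Information carried by one noise scale

Let $X_\tau=U+\sqrt\tau N$, where $N$ is an independent standard Gaussian vector. Write $I(\tau)$, $R(\tau)$ and $J(\tau)$ for the quantities associated with the pair $(X_\tau,V)$. All three are nonincreasing in $\tau$ by data processing.

**Proposition 4.2.** *If $(U,V)$ has a log-concave density, then for all $0<\tau_0\le\tau_1$,*
$$I(\tau_0)-I(\tau_1)\le\Big(4+2\log\frac{\tau_1}{\tau_0}\Big)R(\tau_0).\tag{8}$$

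The idea is as follows. The rate at which noise destroys MI measures how far the score of $X_\tau$ given $V$ is from being a function of $X_\tau$ alone. We transport the joint density to $\rho$, placing the coordinates of $X_\tau$ first. By (5) and (7), this changes the score only slightly. Under $\rho$, the conditional score is close to the marginal score. Since the map is triangular, the transported marginal score is still a function of the original $X_\tau$.

### 4.3 General converse

In suitable linear coordinates, only logarithmically many noise scales matter. This leads to our main result.

**Theorem 4.3.** *Let $(U,V)$ have a log-concave density on $\mathbb R^n\times\mathbb R^m$, with $d=n+m$ and $I>0$. Then*
$$I\le8R\Big(5+\log^+\frac{d^{3/2}}R\Big).\tag{9}$$
*Consequently, (2) holds. In particular, $J\ge I/(220+48\log d)$ whenever $I\ge1$.*

The constants have not been optimized.

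**Representation learning:** Consider a family of encoders that all produce log-concave pairs of total dimension at most $d$. Linear maps of log-concave data with additive Gaussian noise are an example. Suppose some encoder in the family has MI $I^*\ge1$. A maximizer of $\mathrm I_{\rm JS}$ also maximizes $J$, so its MI is at least $I^*/(220+48\log d)$. Thus (1) and Theorem 4.3 together give an approximation guarantee for MI maximization.

### 4.4 Noisy encoders and the high-information regime

For a noisy encoding of a strongly log-concave signal, the dimension can be replaced by a signal-to-noise ratio.

**Corollary 4.4.** *Let $(U,V)$ have a log-concave density, and suppose that $p_U(u)e^{|u|^2/(2s)}$ is log-concave for some $s>0$. Then, for every $\tau>0$ and in every dimension,*
$$I(\tau)\le8\big(2+\log(2+s/\tau)\big)\,J(\tau).$$

When the MI is large compared with the smaller of the two dimensions, the ratio $J/I$ tends to one.

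**Theorem 4.5.** *Let $(U,V)$ have a log-concave density on $\mathbb R^n\times\mathbb R^m$, and let $k=\min(n,m)$. Then*
$$I\le J+k\log(1+J/k)+5k.$$

## 5 Tightness

### 5.1 Gaussian distributions

The Gaussian, cubic, half-cube and asinh benchmarks of [1] are all reparameterized Gaussian pairs. For such pairs, the worst-case ratio can be found exactly.

**Proposition 5.1.** *Every jointly Gaussian pair with a density satisfies $J\ge I/4$. The constant $1/4$ cannot be increased.*

The value $1/4$ reflects the classical ratio between the Chernoff information and the KLD of nearby distributions.

### 5.2 The additive gap

Exponential noise shows that the coefficient of the logarithm in Theorem 4.5 is optimal for every $k$.

**Proposition 5.2.** *Let $U$ be uniform on $[0,1]^k$, and let $V=U+\sigma\eta$, where $\eta$ is independent of $U$ with i.i.d. standard exponential coordinates. This pair is log-concave. As $\sigma\to0$, we have $I\to\infty$ and*
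$$I-J=k\log I+O_k(1).$$

### 5.3 The role of joint log-concavity

Log-concave marginals do not suffice, even when $V$ is conditionally Gaussian.

**Proposition 5.3.** *For every $m$, there is a pair in $\mathbb R^{m+1}\times\mathbb R^m$ such that $U$ is log-concave, $V$ is standard Gaussian, $V$ given $U$ is Gaussian, and*
$$I\ge m/24,\qquad J\le\log m+2.$$

## 6 Conclusion

We proved that the JSD-based bound of [1] determines the MI of every log-concave pair with $I\ge1$ up to a factor $O(\log d)$. We also found its exact worst-case ratio on Gaussian pairs and the leading term of its worst-case additive gap at high MI.

These results concern population quantities and the optimal discriminator. They do not remove the finite-sample limitations on certifying MI [20]. We also do not know whether the logarithm in Theorem 4.3 is necessary. Proposition 5.1 shows that a dimension-free factor would have to be at least 4.

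## A Appendix: Proofs of the converse bounds

**Reduction to regular densities.** Regularity is preserved by invertible affine maps, tensor products and normalized geometric means. It is also preserved by marginals. Indeed, the marginal potential is convex [19], and its Hessian is
$$\mathbb E[\nabla^2_{uu}W\mid U]-\mathrm{Cov}(\nabla_uW\mid U),$$
which is bounded above. It follows that adding Gaussian noise to some coordinates preserves regularity.

For any log-concave pair, $(U+\varepsilon N',V+\varepsilon N'')$ is regular, where $N',N''$ are independent standard Gaussian vectors. Its potential has Hessian between $0$ and $\varepsilon^{-2}\mathrm{Id}$. This smoothing does not increase $R$ or $J$. Its MI tends to $I$ as $\varepsilon\to0$, by data processing and lower semicontinuity.

The upper bounds in (9) and Theorem 4.5 are increasing in $R$ and $J$, respectively, so it suffices to prove them for regular pairs. The same holds for Proposition 4.2 and Corollary 4.4: apply the regular case with each noise variance reduced by $\varepsilon^2$ and with $s$ increased by $\varepsilon^2$, and let $\varepsilon\to0$.

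### A.1 Proof of Lemma 3.1

Both densities and their gradients decay exponentially. Their marginals are therefore positive and $C^1$, and the successive conditional distribution functions define $C^1$ diffeomorphisms $F_p,F_\rho:\mathbb R^d\to(0,1)^d$. The Knothe map is $T=F_\rho^{-1}\circ F_p$.

Changing variables in the first $k$ coordinates gives
$$p_{1:k}(z_{1:k})=\rho_{1:k}(T_{1:k}(z))\prod_{j\le k}\lambda_j(z).$$
Hence each $\log\lambda_j(Z)$ is integrable, and (4) holds.

For $0<t<1$, the map $T_t=(1-t)\,\mathrm{id}+tT$ is triangular and injective, with Jacobian determinant $\prod_j(1+t(\lambda_j-1))$. Nonnegativity of the KLD gives $\mathrm H[T_t(Z)]\le\mathbb E\,W(T_t(Z))$. Since $\mathrm H[Z]=\mathbb E\,W(Z)$, we obtain
$$\sum_j\mathbb E\,\frac{\log(1+t(\lambda_j-1))}t\le\mathbb E\,\frac{W(T_t(Z))-W(Z)}t.$$
As $t\downarrow0$, the $j$th integrand on the left increases to $\lambda_j-1$, and it is bounded below by $\log\lambda_j$. The right side converges because $\nabla^2W$ is bounded. Thus
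$$\sum_j\mathbb E[\lambda_j-1]\le\mathbb E\,\nabla W(Z)\cdot(Z'-Z).$$
Finally, (4) gives
$$\mathrm D_{\rm KL}[\rho\,\|\,p]=\mathbb E\,W(Z')-\mathrm H[Z']=\mathbb E\,B_W(Z',Z)+\mathbb E\,\nabla W(Z)\cdot(Z'-Z)-\sum_j\mathbb E\log\lambda_j,$$
and (5) follows. ∎

### A.2 Proof of Lemma 4.1

Let $h$ be the binary entropy function and $\nu=e^{-J}$. By (6),
$$\ell(\nu)=\mathcal L^*=\int\frac{p+q}2\,h\Big(\frac p{p+q}\Big).$$
We use the standard bounds [4]
$$2\log2\cdot\min(x,1-x)\le h(x)\le2\log2\cdot\sqrt{x(1-x)}.$$
They give $\omega\log2\le\mathcal L^*\le e^{-R/2}\log2$.

(a) The function $\ell$ is concave, with $\ell(0)=0$ and $\ell(1)=\log2$. Hence $\nu\log2\le\ell(\nu)\le e^{-R/2}\log2$.

(b) The lower bound was just shown. The upper bound follows from $(1+\nu)\log(1+\nu)\le2\nu$.

(c) Since $(1+\nu)\log(1+\nu)\ge\nu$, Jensen's inequality gives
$$\frac\nu2\log\frac e\nu\le\ell(\nu)\le h\Big(\frac\omega2\Big)\le\frac\omega2\log\frac{2e}\omega.$$
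The last expression is increasing in $\omega\in(0,1]$. If $\omega\le\nu/3$, it is at most $\frac\nu6\big(\log6+\log\frac e\nu\big)$. This is strictly smaller than the first expression because $\log6<2$, a contradiction. ∎

### A.3 Proof of Proposition 4.2

Let $p_\tau=e^{-W_\tau}$ be the density of $Z=(X_\tau,V)$, let $q_\tau$ be the product of its marginals, and let $\rho_\tau\propto\sqrt{p_\tau q_\tau}$. Define
$$\xi(x,v)\doteq\nabla_xW_\tau(x,v),\qquad\bar\xi(x)\doteq-\nabla\log p_{X_\tau}(x)=\mathbb E[\xi(Z)\mid X_\tau=x].$$
Then $\nabla_x\log(p_\tau/q_\tau)=\bar\xi-\xi$.

**Step 1: dissipation.** Both $p_\tau$ and $q_\tau$ solve $\partial_\tau f=\frac12\Delta_xf$. The chain rule gives
$$(\partial_\tau-\tfrac12\Delta_x)\Big(p_\tau\log\frac{p_\tau}{q_\tau}\Big)=-\tfrac12p_\tau|\xi-\bar\xi|^2,\qquad(\partial_\tau-\tfrac12\Delta_x)\sqrt{p_\tau q_\tau}=\tfrac18\sqrt{p_\tau q_\tau}\,|\xi-\bar\xi|^2.$$
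Uniformly for $\tau$ in compact subsets of $[0,\infty)$, the densities decay exponentially and their potentials have bounded Hessians. We may therefore integrate in space, which yields
$$-I'(\tau)=\tfrac12\mathbb E_{p_\tau}|\xi-\bar\xi|^2,\qquad-R'(\tau)=\tfrac14\mathbb E_{\rho_\tau}|\xi-\bar\xi|^2.\tag{10}$$

**Step 2: co-coercivity.** Differentiating the Gaussian convolution gives
$$\nabla^2_{xx}W_\tau=\tau^{-1}\mathrm{Id}-\tau^{-2}\mathrm{Cov}(U\mid X_\tau,V)\preceq\tau^{-1}\mathrm{Id}.$$
Fix $z,z'$, and put $F=B_{W_\tau}(\cdot,z)$ and $b=\nabla_xF(z')=\xi(z')-\xi(z)$. Joint convexity of $W_\tau$ gives $F\ge0$. Taylor's formula in the $x$ coordinates then gives
$$0\le F\big(z'-\tau(b,0)\big)\le F(z')-\tfrac\tau2|b|^2.$$
Hence
$$|\xi(z')-\xi(z)|^2\le\frac2\tau B_{W_\tau}(z',z).\tag{11}$$

**Step 3: transport.** Let $Z'=(X',V')$ be the image of $Z$ under the Knothe map from $p_\tau$ to $\rho_\tau$, with the $x$ coordinates first. Then $X'$ is a function of $X_\tau$ alone. Among all functions of $X_\tau$, the conditional expectation $\bar\xi(X_\tau)$ is the closest to $\xi(Z)$ in mean square. Therefore,
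$$\begin{aligned}-2I'(\tau)&=\mathbb E|\xi(Z)-\bar\xi(X_\tau)|^2\le\mathbb E|\xi(Z)-\bar\xi(X')|^2\\&\le2\,\mathbb E|\xi(Z)-\xi(Z')|^2+2\,\mathbb E|\xi(Z')-\bar\xi(X')|^2.\end{aligned}$$
By (11), (5) and (7), the first term is at most $4R(\tau)/\tau$. By (10), the second equals $-8R'(\tau)$. We have shown that
$$-I'(\tau)\le\frac{2R(\tau)}\tau-4R'(\tau).$$
Integrating over $[\tau_0,\tau_1]$ and using $0\le R(\tau)\le R(\tau_0)$ gives (8). ∎

### A.4 Auxiliary estimates

For a regular density $e^{-W}$ on $\mathbb R^d$, integration by parts gives $\mathbb E\,\nabla W(Z)\cdot(Z-z_0)=d$ for every $z_0$. Taking $z_0$ to minimize $W$ and using convexity gives the known bound (see [11])
$$\mathbb E\,W(Z)\le\min W+d.\tag{12}$$

The first assertion of the next lemma is the gradient estimate of [18], with an explicit constant.

**Lemma A.1.** *Let $Z\sim e^{-W}$ be regular on $\mathbb R^d$, with mean zero and identity covariance. Then*
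$$\mathbb E|\nabla W(Z)|\le12d\qquad\text{and}\qquad\mathrm H[Z]\ge-d\log(6\sqrt d).$$

*Proof.* Fix a unit vector $\theta$, and let $\mu$ be the median of $\theta\cdot Z$. Let $Z^\theta$ have the law of $Z$ conditioned on $\theta\cdot Z\ge\mu$. A log-concave density on $\mathbb R$ with variance one is bounded by 1 [21, Lemma 5.5]. Since $Z$ is centered,
$$\mathbb E[\theta\cdot Z^\theta]=\mathbb E|\theta\cdot Z-\mu|\ge\int_0^{1/2}(1-2t)\,dt=\tfrac14.$$
By (12), $\mathbb E\,W(Z^\theta)\le\min W+2d$.

Now fix $z$ and take $\theta$ in the direction of $\nabla W(z)$. Averaging $\nabla W(z)\cdot(Z^\theta-z)\le W(Z^\theta)-W(z)$ over $Z^\theta$ gives
$$\tfrac14|\nabla W(z)|\le\nabla W(z)\cdot z+2d.$$
Averaging over $z$ proves the first assertion.

For the second, let $M_j$ be the maximum of the conditional density of $Z_j$ given the other coordinates $Z_{-j}$. Since $\max f\le\frac12\int|f'|$, we have $\mathbb EM_j\le\frac12\mathbb E|\partial_jW|$. The chain rule and Jensen's inequality give
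$$\mathrm H[Z]\ge\sum_j\mathrm H[Z_j\mid Z_{-j}]\ge-\sum_j\log\mathbb EM_j\ge-d\log\Big(\frac1{2d}\sum_j\mathbb E|\partial_jW|\Big).$$
To conclude, use $\sum_j|\partial_jW|\le\sqrt d\,|\nabla W|$. ∎

**Lemma A.2.** *Let $p$ be regular and $\rho$ admissible on $\mathbb R^n\times\mathbb R^m$. Put $\kappa=\mathrm D_{\rm KL}[\rho\,\|\,p]$ and $\kappa'=\mathrm D_{\rm KL}[\rho\,\|\,q]$. Then*
$$I\le\kappa'+\kappa+2\sqrt{2n\kappa},\tag{13}$$
$$I\le\kappa'+n+n\log(2+2\kappa/n).\tag{14}$$
*In particular, $I\le R+2\sqrt{2nR}$.*

*Proof.* Define
$$\Delta_1=\mathrm H_\rho[U]-\mathrm H_p[U],\qquad\Delta_2=\mathrm H_\rho[U\mid V]-\mathrm H_p[U\mid V],\qquad\kappa_U=\mathrm D_{\rm KL}[\rho_U\,\|\,p_U].$$
The MI under $\rho$ is at most $\kappa'-\kappa_U$, so
$$I\le\kappa'-\kappa_U-\Delta_1+\Delta_2.\tag{15}$$

Apply Lemma 3.1 twice, once with $U$ first and once with $V$ first. By (4), the sum of $\mathbb E\log\lambda_j$ over the $n$ coordinates of $U$ equals $\Delta_1$ in the first case and $\Delta_2$ in the second. With $g(x)=e^x-1-x$, inequality (5) and Jensen's inequality give
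$$g(\Delta_i/n)\le c\doteq\kappa/n,\qquad i=1,2.$$

Suppose $g(x)\le c$. If $x\ge0$, then $x\le\sqrt{2c}$, and so $e^x\le1+c+\sqrt{2c}\le2+2c$. If $x\le0$, put $w=1-e^x$. Then $g(x)=-\log(1-w)-w\ge w^2/2$, and so $-x=g(x)+w\le c+\sqrt{2c}$. Thus
$$\Delta_2\le\min\big\{\sqrt{2n\kappa},\;n\log(2+2\kappa/n)\big\},\qquad-\Delta_1\le\kappa+\sqrt{2n\kappa}.$$
Substituting in (15) gives (13).

For (14), write $p_U=e^{-W_U}$. By (12),
$$-\kappa_U-\Delta_1=\mathbb E_pW_U-\mathbb E_\rho W_U\le n,$$
and we substitute in (15) again. The final assertion follows from (13) and (7). ∎

### A.5 Proof of Theorem 4.3

We first prove (9) for regular pairs. We may assume $R>0$, since $R=0$ forces $I=0$.

Apply separate invertible affine maps to $U$ and $V$ so that both are centered, $\mathrm{Cov}(V)=\mathrm{Id}$, and the linear regression residual $G=U-AV$ has identity covariance. After a rotation of $U$, we may also assume that $\mathrm{Cov}(U)$ is diagonal. The vector $(G,V)$ is then regular with identity covariance.

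**Fine scales.** The potential of $(G,V)$ is $(g,v)\mapsto W(g+Av,v)$, so Lemma A.1 gives $\mathbb E|\nabla_uW(U,V)|\le12d$. The function $\xi$ of Section A.3 has the two representations
$$\xi(X_\tau,V)=\mathbb E[\nabla_uW(U,V)\mid X_\tau,V]=\tau^{-1/2}\,\mathbb E[N\mid X_\tau,V].$$
Hence $\mathbb E|\xi|\le12d$ and $\mathbb E|\xi|^4\le n(n+2)/\tau^2\le d^2/\tau^2$. By (10) and Hölder's inequality,
$$-I'(\tau)\le\tfrac12\mathbb E|\xi|^2\le\tfrac12(12d)^{2/3}(d^2/\tau^2)^{1/3}.$$
Integrating up to $\tau_0\doteq R^3/d^4$ gives
$$I-I(\tau_0)\le8(d^4\tau_0)^{1/3}=8R.\tag{16}$$

**Coarse scales.** Let $L$ be the set of coordinates of $U$ with variance greater than $5000d$. Let $S$ be its complement, and put $l=|L|$ and $I_L=\mathrm I[U_L;V]$. We claim that $I_L\le10R$.

This is trivial if $l=0$. Otherwise, Lemma A.1 and the Gaussian maximum entropy bound give
$$\mathrm H[U_L]\ge\frac l2\log\frac{5000d}{36l},\qquad\mathrm H[U_L\mid V]\le\mathrm H[G_L]\le\frac l2\log(2\pi e).$$
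Since $72\pi e^3<5000$, we get $I_L\ge l$. Lemma A.2 applied to $(U_L,V)$, together with data processing for $R$, now gives
$$I_L\le R+2\sqrt{2lR}\le R+2\sqrt{2I_LR}\le5R+\tfrac12I_L.$$
This proves the claim.

Take $\tau_1\doteq2500d^2/R$, and let $X_S$ consist of the coordinates of $X_{\tau_1}$ in $S$. Data processing, the chain rule and the Gaussian channel capacity bound give
$$I(\tau_1)\le\mathrm I[(U_L,X_S);V]\le I_L+\mathrm I[X_S;U_S]\le10R+\frac{5000\,d\,n}{2\tau_1}\le11R.\tag{17}$$

**Intermediate scales.** We have
$$I(\tau_0)-I(\tau_1)\le R\Big(4+2\log^+\frac{2500\,d^6}{R^4}\Big).\tag{18}$$
This follows from Proposition 4.2 if $\tau_0\le\tau_1$, and from the monotonicity of $I(\tau)$ otherwise. Adding (16), (17) and (18), and using $23+2\log2500<40$, proves (9).

**Deduction of (2).** For any log-concave pair with $I>0$, let $r=I/R$. Jensen's inequality gives $r\ge1$, so (9) implies
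$$r\le40+8\log^+(d^{3/2}/I)+8\log r.$$
Since $\log r\le r/16+\log16-1$, we obtain $r\le110+16\log^+(d^{3/2}/I)$. Lemma 4.1(a) gives $J\ge R/2$, which is the lower bound in (2). The upper bound is (1). ∎

### A.6 Proof of Corollary 4.4

Strong log-concavity is preserved under Gaussian convolution: $p_{X_t}(x)e^{|x|^2/(2(s+t))}$ is log-concave. The Bakry–Émery inequality [22] then states that
$$\mathrm D_{\rm KL}[f\,\|\,p_{X_t}]\le\frac{s+t}2\,\mathbb E_f\Big|\nabla\log\frac f{p_{X_t}}\Big|^2$$
for every smooth density $f$. Apply it to $f=p_{X_t\mid V=v}$ and average over $v$. By (10), $I(t)\le-(s+t)I'(t)$, so $(s+t)I(t)$ is nonincreasing. In particular, $I(s+2\tau)\le I(\tau)/2$. Proposition 4.2 now gives
$$\tfrac12I(\tau)\le\big(4+2\log(2+s/\tau)\big)R(\tau),$$
and $R(\tau)\le2J(\tau)$ completes the proof. ∎

### A.7 Proof of Theorem 4.5

By symmetry, assume $n=k$. Write $p=e^{-W}$ and $q=e^{-Q}$, both regular, and let
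$$\rho=\frac1{\omega'}\,\frac{pq}{p+q},\qquad\omega'=\int\frac{pq}{p+q}.$$
Up to a constant, the potential of $\rho$ is $\log(e^W+e^Q)$. It is convex, and its gradient is a convex combination of $\nabla W$ and $\nabla Q$. Hence $\rho$ is admissible.

By Lemma 4.1(c), $\omega'\ge\omega/2\ge e^{-J}/6$. Since $\rho\le\min(p,q)/\omega'$, both $\kappa$ and $\kappa'$ in Lemma A.2 are at most $J+\log6$. Inequality (14) then gives
$$I\le J+\log6+k+k\log\big(6(1+J/k)\big)\le J+k\log(1+J/k)+5k.\qquad∎$$

## B Appendix: Tightness analysis

### B.1 Proof of Proposition 5.1

In canonical coordinates, a Gaussian pair splits into independent scalar pairs with correlations $r_j$, together with independent coordinates that do not contribute. We have $I=-\frac12\sum_j\log(1-r_j^2)$, and a Gaussian integral gives
$$\frac R2=\sum_j\Big[\frac12\log\Big(1-\frac{r_j^2}4\Big)-\frac14\log(1-r_j^2)\Big].$$
By concavity, $\log(1-x/4)\ge\frac14\log(1-x)$ for $0\le x<1$. Hence $J\ge R/2\ge I/4$.

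For optimality, fix $c>0$ and take $n$ independent scalar pairs with correlation $r=\sqrt{2c/n}$. As $n\to\infty$, we have $I\to c$. Under $p$,
$$\log\frac pq=I+\frac r2\sum_{j\le n}(A_j^2-B_j^2),$$
where the $A_j,B_j$ are independent standard Gaussians. This converges in law to $\mathcal N(c,2c)$. Since $\omega\ge\mathbb P_p(p\le q)$, we get $\liminf_n\omega\ge\Phi(-\sqrt{c/2})$, where $\Phi$ is the standard Gaussian distribution function. Lemma 4.1(b) and $J\le I$ give
$$\limsup_nJ\le\log\frac{1+c/2}{\log2\cdot\Phi(-\sqrt{c/2})}=\frac c4+O(\log c)\qquad(c\to\infty).$$
Thus $J/I$ comes arbitrarily close to $1/4$. ∎

### B.2 Proof of Proposition 5.2

Put $t=k\log(1/\sigma)$. The joint density is
$$p(u,v)=\exp\Big(t-\sum_j\frac{v_j-u_j}\sigma\Big)$$
on the convex set $\{u\in[0,1]^k,\ v\ge u\}$, so it is log-concave. Each $V_j$ has density at most 1, equal to $1-e^{-v/\sigma}$ on $[0,1]$, and has bounded variance as $\sigma\to0$. Hence $\mathrm H[V]=O_k(1)$ and $I=\mathrm H[V]-k\log(e\sigma)=t+O_k(1)$.

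Consider the set
$$\Gamma=\Big\{(u,u+\sigma w):\ u\in[\tfrac14,\tfrac12]^k,\ w\ge0,\ \sum_jw_j\le t/2\Big\}.$$
Its volume is $4^{-k}e^{-t}(t/2)^k/k!$. For small $\sigma$, we have $q\ge2^{-k}$ and $p/q\ge e^{t/2}$ on $\Gamma$. By (6),
$$\mathcal L^*\ge\frac12\int_\Gamma q\log\Big(1+\frac pq\Big)\ge c_k\,t^{k+1}e^{-t}$$
for some $c_k>0$. Lemma 4.1(b) and $J\le I$ give $\mathcal L^*\le(1+I/2)e^{-J}$. Therefore $J\le I-k\log I+O_k(1)$. The reverse inequality follows from Theorem 4.5 and $J\le I$. ∎

### B.3 Proof of Proposition 5.3

Let $S$ be uniform on $[0,1]$, and let $X,N$ be standard Gaussian vectors in $\mathbb R^m$, all independent. Set
$$U=(S,X),\qquad V=\tfrac S2X+\sqrt{1-S^2/4}\,N.$$
Then $U$ is log-concave, $V$ is standard Gaussian and independent of $S$, and $V$ given $U$ is Gaussian.

Given $S=s$, the MI between $X$ and $V$ is $I_s=-\frac m2\log(1-s^2/4)$, which lies between $ms^2/8$ and $ms^2/6$. Hence $I=\int_0^1I_s\,ds\ge m/24$.

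For $s\le m^{-1/2}$, Pinsker's inequality shows that the conditional joint density and the product of its marginals have overlap at least $1-\sqrt{1/12}>0.7$. Thus $\omega\ge0.7/\sqrt m$. By Lemma 4.1(b),
$$\frac{0.7\log2}{\sqrt m}\le(1+J/2)e^{-J}\le e^{-J/2},$$
which gives $J\le\log m+2$. ∎
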